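# LOCAL MINIMA IN GEOMETRIC DATA FITTING

Claude

*Autonomous unpublished manuscript*

A closed oriented $m$-manifold can be fitted to a compactly supported density in $\mathbb R^n$ by means of the functional $E=E_d+kE_h$, half the mean squared distance plus $k$ times the harmonic energy. Martínez-Morales found a condition under which a regular critical curve is a $C^2$ local minimum. He left open the case of surfaces and the existence of regular local minima. We give a pointwise sufficient condition for regular critical surfaces of any genus and codimension. For $m\ge2$, no regular embedding is a local minimum among all smooth embeddings in the $W^{2,r}$ topology, $r<\infty$. For curves, in contrast, the original condition already gives a local minimum in $L^2$. Finally, we consider smooth, bounded, centered normal noise of small size $\sigma$ around any curve or surface sampled with positive density. For fixed $\delta>0$ we construct regular local minima when $(1+\delta)k_*\sigma^2\le k\le k_0$, with $k_*$ explicit. There are none near the harmonic parameterization when $k\le(1-\delta)k_*\sigma^2$. The same holds for $m\ge3$ if there is a strictly stable harmonic parameterization.

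## 1. Introduction

Our subject is the recovery of a submanifold of $\mathbb R^n$ from a distribution of points scattered around it. Let $(M,g)$ be a smooth, closed, connected, oriented Riemannian manifold of dimension $m<n$. Let $p$ be a continuous probability density on $\mathbb R^n$ with compact support $K$. Given a spring constant $k>0$, the cost of a map $F:M\to\mathbb R^n$ is $E[F]=E_d[F]+kE_h[F]$, where
$$E_d[F]=\frac12\int \operatorname{dist}(\mathbf y,F(M))^2p(\mathbf y)\,d\mathbf y,\qquad E_h[F]=\frac12\int_M|dF|_g^2\,d\mathrm{vol}_g.\tag{1.1}$$

The critical curves of $E_d$ are the principal curves of Hastie and Stuetzle [5]. Duchamp and Stuetzle [3] proved that in the plane they are saddle points. Martínez-Morales [13] studied $E$ as a remedy. He computed its second variation, whose leading part is a pointwise quadratic form $q_F$. His main result [13, Theorem 4.9] says that a regular critical embedding of $M=S^1$ is a $C^2$ local minimum if $q_F$ and the projected density $P_F$ are positive. For surfaces he obtained information on the second variation in special cases [13, Theorem 4.10, Corollary 4.16]. He asked for a verifiable criterion for surfaces, and for the existence of regular local minima, even for curves.

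For curves with a length constraint or penalty, global minimizers exist and have finite total curvature [2, 7, 10], but corners can occur [8, 14]. Kirov and Slepčev [8] found the threshold of linear stability of a straight segment. In higher dimension, Kobayashi, Hayase, and Kim [9] and Meng and Perez [12] obtain minimizers with Sobolev norms strong enough to control the uniform norm. This excludes $E_h$ when $m\ge2$. We know of no earlier local minimality or existence theorem for $E$ in those dimensions.

We improve [13, Theorem 4.9] in three ways.

1. *Surfaces.* A regular critical surface is a $C^2$ local minimum if $q_F$ and a second explicit pointwise form $R_F$ are positive definite (Theorem 3.1). The genus, the codimension, and the metric $g$ are arbitrary. The hypotheses used for curves in [13] do not suffice (Example 3.3).

2. *The topology.* For regular critical curves, $q_F>0$ alone implies minimality among all $H^1$ loops in an $L^2$ neighborhood (Theorem 3.4). For $m\ge2$, $C^2$ can never be replaced by $W^{2,r}$ with $r<\infty$, if all smooth embeddings compete (Theorem 3.5).

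3. *Existence.* Under small, smooth, centered normal noise, regular local minima exist near every closed curve and every closed oriented surface sampled with positive density. We find the asymptotically sharp lower bound on $k$ for their existence near a harmonic parameterization (Theorem 4.1). For $m\ge3$ the theorem needs a stability hypothesis.

**Definition 1.1.** A smooth embedding $F$ is *regular* if, for each $\mathbf y\in K$, the function $x\mapsto|\mathbf y-F(x)|^2$ has a unique minimum point $\lambda_F(\mathbf y)$, and its Hessian there is positive definite.

The $\Omega$-regular embeddings of [13] have this property. Unless we say otherwise, the maps compared with a regular embedding need not be regular.

Section 2 contains the variational formulas and a lower bound for the energy of reparameterized surfaces. Local minimality is treated in Section 3 and existence in Section 4. Section 5 lists what remains open.

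**Notation 1.2.** Repeated indices are summed, and $\|\cdot\|_j$ is the norm of $H^j$. The Laplacian $\Delta_g$ is nonnegative. The trace-free part of a symmetric tensor $b$ is $b^\circ$. When $m=1$ we take $M=\mathbb R/2\pi\mathbb Z$ with its standard metric. Positive constants $c,C$ may change from line to line.

## 2. The geometry of critical embeddings

### 2.1. Transverse measures

Let $F$ be regular, with induced metric $h$, normal bundle $N_F$, and normal connection $\nabla^\perp$. Write $d\mathrm{vol}_h=J\,d\mathrm{vol}_g$, and let $a(x)>0$ be the least eigenvalue of $h$ relative to $g$. For a normal vector $v$, put $(B_v)_{ij}=\langle\partial_i\partial_jF,v\rangle$ and $S_v=h^{-1}B_v$.

Let $\Omega_x$ be the set of normal vectors $v$ at $x$ with $F(x)+v\in K$ and $\lambda_F(F(x)+v)=x$. Define
$$d\mu_x(v)=\mathbf 1_{\Omega_x}(v)\,p(F(x)+v)\det(I-S_v)\,dv .$$
In normal coordinates, $p\,d\mathbf y=d\mu_x(v)\,d\mathrm{vol}_h(x)$. By regularity, the density of $\mu_x$ is continuous and compactly supported on $N_F$, and $h-B_v$ is uniformly positive for $v\in\Omega_x$. We denote its inverse by $(h-B_v)^{ij}$. As in [13], set
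$$P_F=\int d\mu_x,\qquad \tau_F=-\int v\,d\mu_x,$$
and, for $Z\in T_x^*M\otimes\mathbb R^n$,
$$q_F(Z)=k|Z|_g^2-J\int (h-B_v)^{ij}\langle Z_i,v\rangle\langle Z_j,v\rangle\,d\mu_x .\tag{2.1}$$
These definitions also make sense for $C^2$ embeddings.

### 2.2. Variations of $E$

The two variations below were computed in [13]. We repeat the calculation because we need the form of the remainder.

**Lemma 2.1.** *Let $F$ be regular. As $\|V\|_{C^2}\to0$,*
$$E[F+V]=E[F]+\int_M\langle J\tau_F+k\Delta_gF,V\rangle\,d\mathrm{vol}_g+\tfrac12\delta^2E(V)+o(1)\|V\|_1^2,$$
*where, with $Y_i=\langle\partial_iF,V\rangle-\langle v,\partial_iV\rangle$,*
$$\delta^2E(V)=k\int_M|dV|_g^2\,d\mathrm{vol}_g+\int_M\!\int\big(|V|^2-(h-B_v)^{ij}Y_iY_j\big)\,d\mu_x\,d\mathrm{vol}_h.\tag{2.2}$$

*Proof.* By compactness there is $\epsilon_0>0$ with the following property. For $G$ close to $F$ in $C^2$ and $\mathbf y\in K$, the function $|\mathbf y-G(\cdot)|^2$ has exactly one critical point within distance $2\epsilon_0$ of $\lambda_F(\mathbf y)$. This point is within distance $\epsilon_0$, is nondegenerate, and is the unique minimum.

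Put $G_t=F+tV$ and $\Psi(t,x)=\frac12|\mathbf y-G_t(x)|^2$. By the implicit function theorem, $\min_x\Psi$ has first derivative $\Psi_t=-\langle v,V\rangle$ and second derivative $\Psi_{tt}-\Psi_{tx}\Psi_{xx}^{-1}\Psi_{xt}$. Here $\Psi_{tt}=|V|^2$, $\Psi_{tx^i}=Y_i$, and $\Psi_{xx}=h-B_v$, all computed for $G_t$. Integrating in $\mathbf y$ gives the first variation, and gives (2.2) at each $G_t$.

By the first paragraph, the indicator in the measure $\mu_x$ of $G$ can be replaced by a fixed continuous cutoff function of $(x,G(x)+v)$. Thus (2.2) is the integral of a quadratic form in $(V,dV)$ whose coefficients are continuous functions of the 2-jet of the embedding. Taylor's formula on $0\le t\le1$ finishes the proof. ∎

A *critical embedding* will mean a regular solution of
$$J\tau_F+k\Delta_gF=0.\tag{2.3}$$
For a normal field $W$ we have $dW=\nabla^\perp W-dF\circ S_W$, so
$$\delta^2E(W)=\int_M\Big(q_F(\nabla^\perp W)+JP_F|W|^2+kg^{ij}h(S_W\partial_i,S_W\partial_j)\Big)d\mathrm{vol}_g.\tag{2.4}$$

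**Remark 2.2.** If $q_F(\eta\otimes\mathbf e)<0$ at some point, then $F$ is not a $C^2$ local minimum. Indeed, choose $\psi$ with $d\psi=\eta$ there, and a cutoff $\chi$ with small support. For $V=\chi\sin(N\psi)\mathbf e$,
$$\delta^2E(V)=N^2\int_M\chi^2\cos^2(N\psi)\,q_F(d\psi\otimes\mathbf e)\,d\mathrm{vol}_g+O(N),$$
which is negative for large $N$.

### 2.3. Harmonic parameterizations

Call an embedding $F$ a *harmonic parameterization* if $\Delta_gF$ is normal, that is, if $F:(M,g)\to F(M)$ is a harmonic map. Every critical embedding is one, by (2.3). For a vector field $X$ with flow $\phi_t$, the Jacobi form of $F$ is
$$\mathcal J_F(X)=\frac{d^2}{dt^2}\Big|_{t=0}E_h[F\circ\phi_t].$$

For a continuous symmetric tensor $b$ and a metric $g'$, put $D(b,g')=\frac12\int\operatorname{tr}_{g'}b\,d\mathrm{vol}_{g'}$. If $h_G=\langle dG,dG\rangle$ and $\phi$ is a diffeomorphism, then $E_h[G\circ\phi]=D(h_G,\phi_*g)$. When $m=2$ and $b$ is positive definite, define
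$$\mathcal C(b,g')=D(b,g')-\operatorname{Area}(b)=\int_M\frac{|b^\circ|^2}{\operatorname{tr}b+2\sqrt{\det b}}\,d\mathrm{vol}_{g'}\ge0.\tag{2.5}$$
The integrand is computed relative to $g'$, and the identity follows by diagonalizing $b$.

We use the Reich–Strebel inequality [4, Chapter 2]. Let $\Phi=\varphi\,dz^2$ be a holomorphic quadratic differential on a closed Riemann surface. Let $\mu$ be the Beltrami coefficient of a quasiconformal self-map homotopic to the identity. Then
$$\int|\Phi|\le\int|\Phi|\,\frac{\big|1-\mu\varphi/|\varphi|\big|^2}{1-|\mu|^2}.\tag{2.6}$$
On the sphere $\Phi=0$. On a torus, (2.6) is the Dirichlet principle for the harmonic form $\operatorname{Re}\sqrt\Phi$.

The next lemma takes the place of the Schwarz inequality used for curves in [13]. Splitting the target metric is the method by which Coron and Hélein [1] proved that harmonic diffeomorphisms minimize energy. Marković and Mateljević [11] applied inequalities of type (2.6) to uniqueness of harmonic maps. We need a version in which the target varies.

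**Lemma 2.3.** *Let $m=2$, let $F$ be a harmonic parameterization, and put $\omega=h-ag$. Let $G$ be a $C^1$ map for which $b=h_G-\omega$ is positive definite. For every $C^1$ diffeomorphism $\phi$ homotopic to the identity,*
$$E_h[G\circ\phi]-E_h[G]\ge\mathcal C(b,\phi_*g)-\mathcal C(b,g),\tag{2.7}$$
*with equality if $F$ is conformal. Moreover, $\mathcal J_F\ge0$, and $\mathcal J_F(X)=0$ exactly when $X$ is a conformal Killing field.*

*Proof.* In an isothermal coordinate for $g$, write $h=e|dz|^2+2\operatorname{Re}\Phi$. The Hopf differential $\Phi$ is holomorphic because $F$ is harmonic. We have $ag=(e-2|\varphi|)|dz|^2$, so $\omega=2|\Phi|+2\operatorname{Re}\Phi$.

If $F$ is conformal, then $\omega=0$. Otherwise, away from the zeros of $\Phi$, choose $z$ with $\Phi=dz^2$, so that $\omega=4(d\operatorname{Re}z)^2$. The metric $\phi_*g$ is conformal to $|dz+\mu\,d\bar z|^2$, where $\mu$ is the Beltrami coefficient of $\phi^{-1}$. The integrand of $D(\omega,\phi_*g)$ is therefore $2|1-\mu|^2/(1-|\mu|^2)$. By (2.6),
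$$D(\omega,\phi_*g)\ge D(\omega,g).$$
Since $D$ is linear in its first argument and $h_G=\omega+b$, we obtain (2.7).

Taking $G=F$, $b=ag$, and $\phi=\phi_t$ gives
$$\mathcal J_F(X)\ge\frac12\int_M a\,|(L_Xg)^\circ|^2\,d\mathrm{vol}_g.$$
The last assertion follows from this and the conformal invariance of $E_h$. ∎

## 3. Extremal properties of critical surfaces and curves

### 3.1. Critical surfaces

For $m=2$, define a quadratic form on $N_F$ by
$$R_F(v)=JP_F|v|^2+kg^{ij}h(S_v\partial_i,S_v\partial_j)-\frac{2k}{a}\,|B_v^\circ|_g^2,\tag{3.1}$$
where the trace-free part is taken relative to $g$. For normal fields, put
$$I_F(W)=\int_M\big(q_F(\nabla^\perp W)+R_F(W)\big)\,d\mathrm{vol}_g .$$

**Theorem 3.1.** *Let $m=2$ and let $F$ be a critical embedding.*

(i) *Suppose that $q_F$ is positive definite at every point. Suppose also that $R_F$ is positive definite at every point or, more generally, that $I_F(W)>0$ for all nonzero normal fields $W\in H^1$. Then there are $\epsilon,c>0$ such that*
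$$E[(F+W)\circ\phi]\ge E[F]+c\|W\|_1^2\tag{3.2}$$
*for every normal field with $\|W\|_{C^2}<\epsilon$ and every $C^1$ diffeomorphism $\phi$ homotopic to the identity. In particular, $F$ is a $C^2$ local minimum.*

(ii) *If $M$ is a sphere and $F$ is a $C^2$ local minimum, then $I_F\ge0$.*

Two examples will explain the hypotheses. The proof comes after them.

**Example 3.2 (conformal embeddings).** Every critical sphere is conformal, since its Hopf differential vanishes. For conformal $F$, (3.1) becomes
$$R_F(v)=J\big(P_F|v|^2+2k\det S_v\big).$$
In $\mathbb R^3$, the condition $R_F>0$ thus says that the Gauss curvature exceeds $-P_F/2k$.

Every convex critical sphere in $\mathbb R^3$ with $q_F>0$ is a local minimum, even if $P_F$ vanishes somewhere. Indeed, let $\nu$ be its unit normal. Then $I_F(f\nu)\ge0$. Equality forces $f$ to be constant, and then zero, because $\int P_F\,d\mathrm{vol}_h=1$.

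**Example 3.3 (the curvature terms are needed).** Let $M\subset\mathbb R^3$ be a smooth sphere containing a large piece of a catenoid. Let $F$ be the inclusion, $g=h$, and $H=\operatorname{tr}S_\nu$. The catenoid is unstable, so some smooth $f$ supported in that piece satisfies
$$\int\big(|\nabla f|^2+2f^2\det S_\nu\big)<0.$$

For small $\epsilon$ put $b=\epsilon+\epsilon^{-3}H^2$ and $k=1/\int_M b$. Let $\chi$ be a smooth even probability density supported in $[-\epsilon^2,\epsilon^2]$. Define $p$ near $M$ by
$$d\mu_x(t\nu)=kb\,\chi(t+H/b)\,dt.$$
Since $|H|/b\le\epsilon/2$, this is a smooth probability density for which $F$ is regular. We have $\int t\,d\mu_x=-kH$, which is (2.3). Also $P_F=kb>0$, and $\int t^2d\mu_x=O(k\epsilon)$, so $q_F>0$. But $b=\epsilon$ on the support of $f$, and hence
$$I_F(f\nu)\le k\int\big(|\nabla f|^2+(2\det S_\nu+\epsilon)f^2\big)<0.$$
By Theorem 3.1(ii), $F$ is not a local minimum.

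*Proof of Theorem 3.1.* For $G=F+W$, the tensor of Lemma 2.3 is
$$b=ag-2B_W+\langle dW,dW\rangle .$$
It is positive definite when $\|W\|_{C^2}$ is small. By (2.5),
$$\mathcal C(b,g)=\int_M a^{-1}|B_W^\circ|_g^2\,d\mathrm{vol}_g+o(1)\|W\|_1^2.$$
Combining this with Lemma 2.1, (2.4), and (2.7), we get
$$E[(F+W)\circ\phi]-E[F]\ge\tfrac12I_F(W)+k\,\mathcal C(b,\phi_*g)+o(1)\|W\|_1^2.\tag{3.3}$$
The error does not depend on $\phi$, and equality holds if $F$ is conformal.

(i) Positivity of $q_F$ gives $I_F(W)\ge c\|W\|_1^2-C\|W\|_0^2$. By Rellich's theorem, the infimum of $I_F$ on $\|W\|_0=1$ is attained, so it is positive. These two bounds give $I_F(W)\ge c\|W\|_1^2$, and (3.2) follows from (3.3).

If $G$ is close to $F$ in $C^2$, composing it with the nearest-point projection onto $F(M)$ and with $F^{-1}$ gives a diffeomorphism $\phi$ close to the identity in $C^2$. Then $W=G\circ\phi^{-1}-F$ is normal and small in $C^2$. So $F$ is a local minimum.

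(ii) Let $W$ be a smooth normal field. The operator $X\mapsto(L_Xh)^\circ$ is elliptic, and its cokernel is the space of holomorphic quadratic differentials. On a sphere we can therefore solve $(L_Xh)^\circ=2B_W^\circ$. If $\phi_t$ is the flow of $X$, the trace-free part of $\phi_t^*h_{F+tW}$ is $O(t^2)$. Equality in (3.3) now gives
$$E[(F+tW)\circ\phi_t]-E[F]=\tfrac12t^2I_F(W)+o(t^2).$$
Hence $I_F(W)\ge0$. ∎

### 3.2. Critical curves

In the next theorem the competitors may have corners, cross themselves, and turn back. Let $d_H$ denote Hausdorff distance.

**Theorem 3.4.** *Let $m=1$ and let $F$ be a critical embedding with $q_F$ positive definite at every point. There are $\epsilon,c>0$ such that every $G\in H^1(S^1,\mathbb R^n)$ with $\|G-F\|_0<\epsilon$ satisfies*
$$E[G]\ge E[F]+c\,d_H\big(G(S^1),F(S^1)\big)^2 .$$

*Proof.* We always have $d_H^2\le C\|G-F\|_1^2\le C(1+E[G])$ if $\epsilon\le1$. This settles the case $E[G]\ge E[F]+1$. In the other case $\|G\|_1$ is bounded, and
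$$\|G-F\|_\infty^2\le C\|G-F\|_0\|G-F\|_1.$$
It is thus enough to treat $\|G-F\|_\infty\le\epsilon$.

The curve $F$ has constant speed $J=\ell/2\pi$, where $\ell$ is its length. Write $F(t)=\gamma(Jt)$, $\mathbf T=\gamma'$, $\kappa=\gamma''$, and $k_1=kJ$. We index the transverse measures by arc length $r$. Equation (2.3) and the positivity of $q_F$ give, for some $k_2<k_1$,
$$\int v\,d\mu_r=-k_1\kappa(r),\qquad\int\frac{\langle v,z\rangle^2}{1-\langle\kappa,v\rangle}\,d\mu_r\le k_2|z|^2\quad(z\in\mathbb R^n).\tag{3.4}$$

*Step 1: the excess length.* On the real line, write $G(t)=\gamma(s(t))+w(t)$ with $w\perp\mathbf T(s)$. Then $|w|\le\epsilon$, $|s(t)-Jt|\le C\epsilon$, and $s(t+2\pi)=s(t)+\ell$. Differentiation gives
$$G'=(1-\langle\kappa,w\rangle)s'\,\mathbf T+z,$$
where $z$ is the normal part of $w'$. Define
$$\bar s(t)=\max_{t'\le t}s(t'),\qquad t_r=\min\{t:s(t)=r\},\qquad f(r)=w(t_r).$$
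The function $\bar s$ is absolutely continuous and nondecreasing, and $t\ge t_r$ if and only if $\bar s(t)\ge r$. For almost every $t$ with $\bar s'(t)>0$, we have $\bar s=s$, $\bar s'=s'$, and $f(\bar s(t))=w(t)$. Put
$$A=(1-\langle\kappa,w\rangle)\bar s',\qquad e=|G'|-A\ge0.$$
If $L$ is the length of $G$, the substitution $r=\bar s(t)$ gives
$$\int_0^{2\pi}e\,dt=L-\ell+\int_0^\ell\langle\kappa,f\rangle\,dr.\tag{3.5}$$

For $\mathbf y=\gamma(r)+v$ with $v\in\Omega_r$, let
$$\Gamma(\mathbf y)=\tfrac12|\mathbf y-G(t_r)|^2-\tfrac12\operatorname{dist}(\mathbf y,G(S^1))^2 .$$
Note that $\mathbf y-G(t_r)=v-f(r)$. The Schwarz inequality gives
$$kE_h[G]\ge kL^2/4\pi\ge kE_h[F]+k_1(L-\ell).$$
Expanding $|v-f|^2$ and using (3.4) and (3.5), we obtain
$$E[G]-E[F]\ge k_1\int_0^{2\pi}e\,dt+\frac12\int_0^\ell P_F|f|^2dr-\int\Gamma p\,d\mathbf y.\tag{3.6}$$

*Step 2: a local bound for $\Gamma$.* Fix a small $\eta>0$. Since $\lambda_F$ is single-valued on the compact set $K$, we can choose $\epsilon\le\eta$ so that each $\mathbf y$ as above has a nearest point $G(t^*)$ with $|\bar s(t^*)-r|\le\eta$. Then
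$$\Gamma(\mathbf y)=\int_{t_r}^{t^*}\langle\mathbf y-G,G'\rangle\,dt\le\int_{\{|\bar s-r|\le\eta\}}\big[\operatorname{sgn}(\bar s-r)\langle\mathbf y-G,G'\rangle\big]_+dt,$$
where $\operatorname{sgn}0=1$. Fubini's theorem and periodicity give $\int\Gamma p\,d\mathbf y\le\int_0^{2\pi}Q(t)\,dt$, with
$$Q(t)=\int_{-\eta}^{\eta}\!\int\big[\operatorname{sgn}(u)\langle\gamma(\bar s-u)+v-G,G'\rangle\big]_+\,d\mu_{\bar s-u}(v)\,du .$$
We claim that, almost everywhere and uniformly as $\eta\to0$,
$$Q(t)\le(k_2+o(1))\,e(t).\tag{3.7}$$

Clearly $Q\le C\eta|G'|$. This proves (3.7) where $e\ge\sqrt\eta\,|G'|$.

At the remaining points $A>(1-\sqrt\eta)|G'|$. Hence $\bar s=s$, $G'=A\mathbf T+z$, and
$$|z|^2=e(|G'|+A)\le(2+o(1))Ae.\tag{3.8}$$
For $v$ normal at $s$, let $v(u)$ be its normal parallel transport to $s-u$, and put $j=1-\langle\kappa(s),v\rangle$. Then
$$\gamma(s-u)+v(u)=\gamma(s)+v-uj\,\mathbf T+O(u^2).$$
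The integrand of $Q$ at $(u,v(u))$ is therefore at most
$$\big[\operatorname{sgn}(u)\langle v-w,z\rangle-|u|A(j-C\eta)\big]_+ .$$
The density of $\mu_{s-u}$ at $v(u)$ differs from that of $\mu_s$ at $v$ by $o(1)$, and it vanishes unless $|v|\le C$ and $j\ge c$. For such $v$, the integral of the last display over $u\in\mathbb R$ is
$$\frac{\langle v-w,z\rangle^2}{2A(j-C\eta)} .$$
Integrating in $v$ and using (3.4) gives $Q\le(k_2+o(1))|z|^2/2A$. With (3.8), this proves (3.7).

*Step 3: conclusion.* For small $\eta$, (3.6) and (3.7) give
$$E[G]-E[F]\ge c\Big(\int e\,dt+\int P_F|f|^2dr\Big).$$
Since $s$ is onto, $d_H\le\max|w|\le1$. So we may assume $\int e\le1$. Almost everywhere, $\big||w|'\big|\le|z|$ and $|z|^2\le e(e+2A)$. Since $\int A\le2\ell$, the oscillation of $|w|$ is at most $C(\int e)^{1/2}$. Finally, $\min|w|^2\le\int P_F|f|^2dr$, because $\int P_F\,dr=1$. Thus $\max|w|^2\le C(E[G]-E[F])$. ∎

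### 3.3. Weaker topologies in higher dimension

It is known that for $m\ge2$ thin pieces of a manifold can reach the data at little cost in volume; see [9, Section 1.1]. The next theorem shows that a related effect occurs even when second derivatives stay bounded.

**Theorem 3.5.** *Let $m\ge2$, $k>0$, and let $F$ be any regular embedding. There are smooth embeddings $F_\epsilon$, not necessarily regular, with $E[F_\epsilon]<E[F]$. They are bounded in $C^2$ and converge to $F$ in $W^{2,r}$ for all $r<\infty$, hence in $C^{1,\alpha}$ for all $\alpha<1$.*

*Proof.* Choose $\mathbf y_0\notin F(M)$ with $p(\mathbf y_0)>0$. Take a chart centered at $\lambda_F(\mathbf y_0)$ and put $v_0=\mathbf y_0-F(0)$. Let $\chi$ be smooth and supported in the unit ball of $\mathbb R^m$, with $0\le\chi\le1$ and $\chi(0)=1$. Set
$$F_\epsilon(x)=F(x)+\epsilon^2\chi(x/\epsilon)v_0 .$$
For small $\epsilon$ these maps are embeddings with the stated boundedness and convergence. All constants below are independent of $\chi$.

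Integration by parts gives
$$E_h[F_\epsilon]-E_h[F]\le C\epsilon^{m+2}\int(\chi+|\nabla\chi|^2).$$
For $\mathbf y=F(x)+v$ with $v\in\Omega_x$, we have
$$|\mathbf y-F_\epsilon(x)|^2\le|v|^2+C\epsilon^2\chi(x/\epsilon).$$

Suppose in addition that $|x|\le c_0\epsilon$ and $\langle v,v_0\rangle\ge|v_0|^2/2$. Since $v$ is normal at $x$, we have $|\mathbf y-F(0)|^2\le|v|^2+C|x|^2$. For a small fixed $c_0$ it follows that
$$|\mathbf y-F_\epsilon(0)|^2\le|v|^2+Cc_0^2\epsilon^2-\epsilon^2|v_0|^2+C\epsilon^3\le|v|^2-\tfrac12\epsilon^2|v_0|^2.$$
These points $\mathbf y$ have probability at least $c\epsilon^m$. Altogether,
$$E[F_\epsilon]-E[F]\le\epsilon^{m+2}\Big(C\int(\chi+|\nabla\chi|^2)-c\Big).$$
A point has zero $H^1$ capacity when $m\ge2$. We can therefore fix $\chi$ so that the bracket is negative. ∎

## 4. Existence of regular local minima

### 4.1. The threshold for the spring constant

Let $F_0$ be a harmonic parameterization of a submanifold $M_0\subset\mathbb R^n$. Its geometric quantities carry the index $0$. If $m\ge3$, assume that $F_0$ is *strictly stable*, meaning that $\mathcal J_{F_0}(X)>0$ for all $X\ne0$.

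For $m\le2$ this places no restriction on the shape of $M_0$. A curve can be parameterized with constant speed. By the theorem of Jost and Schoen [6], every diffeomorphism between closed oriented Riemannian surfaces is homotopic to a harmonic diffeomorphism.

Let $\rho(x,\xi)$ be a smooth, compactly supported probability density on $N_{F_0}$, relative to $d\xi\,d\mathrm{vol}_{h_0}$. Assume that, for every $x$,
$$\alpha(x):=\int\rho(x,\xi)\,d\xi>0,\qquad\int\xi\,\rho(x,\xi)\,d\xi=0.\tag{4.1}$$
The data are $F_0(x)+\sigma\xi$, with $(x,\xi)$ drawn from $\rho$. For small $\sigma>0$ their density is
$$p_\sigma(F_0(x)+w)=\sigma^{m-n}\rho(x,w/\sigma)/\det(I-S^0_w).$$
Define
$$\Sigma(x)=\int\xi\otimes\xi\,\rho(x,\xi)\,d\xi,\qquad k_*=\max_M\frac{J_0}{a_0}\,\|\Sigma\|_{\rm op}.\tag{4.2}$$

**Theorem 4.1.** *Under these assumptions, let $0<\delta<1$. There are $\sigma_0,k_0,\epsilon,C>0$ such that the following hold for $p=p_\sigma$ and $0<\sigma\le\sigma_0$.*

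(i) *If $(1+\delta)k_*\sigma^2\le k\le k_0$, then $E$ has a smooth regular $C^2$ local minimum $F$ with $\|F-F_0\|_{C^2}\le Ck$. It satisfies the conclusion of Theorem 3.4 if $m=1$, and that of Theorem 3.1(i) if $m=2$.*

(ii) *If $0<k\le(1-\delta)k_*\sigma^2$, then no smooth embedding with $\|F-F_0\|_{C^2}<\epsilon$ is a $C^2$ local minimum.*

Since it is $C^2$-close to $F_0$, the embedding in (i) is also $\Omega$-regular in the sense of [13], for a fixed thin tube $\Omega$ around $M_0$. When $k$ is of order $\sigma^2$, its distance from $F_0$ is $O(\sigma^2)$.

**Example 4.2.** Suppose that the sampling is uniform and $\xi$ has unit covariance, so that $\Sigma=I/\operatorname{Vol}(M_0)$ on normal vectors. For a curve of length $\ell$ we get $k_*=2\pi/\ell^2$. This is the borderline value in [13, Examples 4.4 and 4.12], and it corresponds to the threshold for segments in [8]. For a surface, $J_0/a_0$ is the ratio of the singular values of $dF_0$. Hence $k_*$ is the maximal dilatation of $F_0$ divided by the area of $M_0$. For every sphere, $k_*=1/\operatorname{Area}(M_0)$.

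**Example 4.3.** For $m\ge3$, strict stability holds if $g=h_0$ has negative Ricci curvature, since then $\mathcal J_{F_0}(X)=\int(|\nabla X|^2-\operatorname{Ric}(X,X))$. Some hypothesis is necessary. A smooth embedding that is a local minimum of $E$ is a stable harmonic map onto its image. By Xin's theorem [15], there is no nonconstant stable harmonic map from a round $S^m$ with $m\ge3$.

### 4.2. Proof of Theorem 4.1

Every embedding close to $F_0$ in $C^2$ is regular for $p_\sigma$ when $\sigma$ is small.

*Step 1: transverse integrals.* Use a local orthonormal frame of $N_{F_0}$ to identify its fibers with $\mathbb R^{n-m}$. Let $\mathbf j$ and $\mathbf j_0$ be the 1-jets of $F$ and $F_0$ at $x$. Given a small $w$, we ask that
$$v=F_0(y)+w-F(x)$$
be normal to $F$ at $x$, where $w$ is read in the fiber over $y$. The implicit function theorem gives a unique solution $y(\mathbf j,w)$ near $x$. Both $y$ and $v$ are smooth in $(\mathbf j,w)$, and at $\mathbf j_0$ they equal $x$ and $w$.

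Changing variables from $v$ to $\xi=w/\sigma$ gives
$$\int f(v)\,d\mu_x(v)=\int f(v)\det(I-S_v)\,\vartheta\,\rho(y,\xi)\,d\xi,\qquad\vartheta=\frac{|\det\partial_wv|}{\det(I-S_w^0(y))},\tag{4.3}$$
where $y,v,\vartheta$ are evaluated at $(\mathbf j,\sigma\xi)$. In particular, $J\tau_F$ is a smooth function of $\sigma$ and the 2-jet of $F$, up to and including $\sigma=0$. Put $v_0=v(\mathbf j,0)$. Then
$$v=v_0+\sigma\big(\xi+O(|\mathbf j-\mathbf j_0|)\big),\qquad v_0=O(|\mathbf j-\mathbf j_0|).\tag{4.4}$$

*Step 2: proof of (ii).* Take a point where the maximum in (4.2) is attained. Let $\mathbf e$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue. Choose $\eta$ with $|\eta|_g=1$ and $h_0^{ij}\eta_i\eta_j=1/a_0$. By (2.1), (4.3), and (4.4), as $\epsilon,\sigma\to0$,
$$q_F(\eta\otimes\mathbf e)\le k-\sigma^2\Big(\frac{J_0}{a_0}-o(1)\Big)\min_{t\in\mathbb R}\int\big(t+\langle\mathbf e,\xi\rangle+o(1)\big)^2\rho(y,\xi)\,d\xi .$$
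For a weight $\varrho$ we have
$$\min_t\int(t+f)^2\varrho=\int f^2\varrho-\Big(\int f\varrho\Big)^2\Big/\int\varrho.$$
By (4.1), the minimum above therefore tends to $\|\Sigma\|_{\rm op}$. Hence $q_F(\eta\otimes\mathbf e)\le k-\sigma^2(k_*-o(1))<0$, and Remark 2.2 applies.

*Step 3: the tangential equation.* We turn to (i). Fix an integer $s>m/2+2$, and let $\Pi$ be the nearest-point projection onto $M_0$. We look for
$$F=\Pi(F_0+dF_0X)+W,$$
where $X$ and $W$ are small $H^{s+2}$ sections of $TM$ and $N_{F_0}$. Smooth functions of their 2-jets define smooth maps $H^{s+2}\to H^s$.

The tangential part of (2.3) is
$$\zeta(X,W):=\langle\Delta_gF,dF\rangle=0.$$
Let $\mathfrak k$ consist of the constant fields if $m=1$, the conformal Killing fields if $m=2$, and zero if $m\ge3$. Their flows preserve $E_h$, so $\int\zeta(X,W)(Y)\,d\mathrm{vol}_g=0$ for all $Y\in\mathfrak k$.

The derivative $\partial_X\zeta(0,0)$ is the self-adjoint elliptic operator of the form $\mathcal J_{F_0}$. Its kernel is $\mathfrak k$. This is immediate for $m=1$, follows from Lemma 2.3 for $m=2$, and is assumed for $m\ge3$. It is thus an isomorphism from $\mathfrak k^\perp\cap H^{s+2}$ onto the annihilator of $\mathfrak k$ in $H^s$. The implicit function theorem gives a smooth solution map $W\mapsto X(W)$ with $X(0)=0$.

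The operator
$$\partial_W\zeta(0,0)W=\langle\Delta_gW,dF_0\rangle+\langle\Delta_gF_0,dW\rangle$$
has order one, because $\langle W,dF_0\rangle=0$. Consequently,
$$X'(0):H^{j+1}\to H^{j+2}\ \text{ is bounded for all } j\ge0.\tag{4.5}$$

*Step 4: the normal equation.* Let $\pi$ be the orthogonal projection onto $N_{F_0}$. It is injective on $N_F$, so it remains to solve $\pi(J\tau_F+k\Delta_gF)=0$.

We expand $J\tau_F$ in $\sigma$ by (4.3), keeping the jet fixed. Its first derivative at $\sigma=0$ is a linear combination of $\int\xi\rho(y,\xi)\,d\xi$ and the $y$-derivatives of this integral. It vanishes by (4.1). The value at $\sigma=0$ is
$$-J\alpha(y)\,\vartheta\det(I-S_{v_0})\,v_0 .$$

Regard $v_0$ as a function of $(X,\nabla X,W,\nabla^\perp W)$ at $x$. It vanishes whenever $W(x)=0$, since then $F(x)\in M_0$. It equals $-W$ when the other three variables vanish. By Hadamard's lemma, $-\pi v_0=A_0W$, where $A_0$ is a smooth endomorphism-valued function of the 1-jet with $A_0(0)=I$. With $\beta=\alpha J_0$, we conclude that
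$$\pi(J\tau_F)=\beta AW+\sigma^2U.\tag{4.6}$$
Here $A$ is a smooth function of the 2-jet of $(X,W)$ with $A(0)=I$, and $U$ is a smooth function of this jet and $\sigma$. Second derivatives enter $A$ only through $S_{v_0}$, and $v_0=0$ at the origin. So the differential of $A$ at the origin involves no second derivatives.

To find the second-order part of $U$, differentiate $\det(I-S_v)$ in (4.3) at the jet of $F_0$. The terms of the linearization of $J\tau_F$ that contain second derivatives of $W$ are
$$J_0\int(h_0-B_v)^{ij}\langle\nabla^\perp_i\nabla^\perp_jW,v\rangle\,v\,d\mu_x=\big(\sigma^2J_0h_0^{ij}\Sigma+O(\sigma^3)\big)\nabla^\perp_i\nabla^\perp_jW.\tag{4.7}$$

Put $\theta=\sigma^2/k$, and treat it as a parameter in $[0,1/((1+\delta)k_*)]$. All estimates below are uniform in $\theta$. By (4.6), the equation to be solved is
$$W+k\,\mathcal G(W,\sigma,\theta)=0,\qquad\mathcal G=(\beta A)^{-1}(\theta U+\pi\Delta_gF),\tag{4.8}$$
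with $X=X(W)$. The map $\mathcal G$ is smooth from a neighborhood of zero in $H^{s+2}$ to $H^s$. The section $\mathcal G(0,\sigma,\theta)$ is bounded in every $H^j$.

By the definition of $k_*$,
$$q_\theta(Z):=|Z|_g^2-\theta J_0h_0^{ij}\langle\Sigma Z_i,Z_j\rangle\ge\frac{\delta}{1+\delta}|Z|_g^2 .\tag{4.9}$$
Let $\mathcal L\ge0$ be the self-adjoint elliptic operator on $L^2(N_{F_0},\beta\,d\mathrm{vol}_g)$ with form $\int q_\theta(\nabla^\perp W)\,d\mathrm{vol}_g$. By (4.7) and the observation on $A$,
$$\partial_W\mathcal G(0,0,\theta)=\mathcal L+\mathcal K.$$
Here $\mathcal KW$ is a first-order operator applied to $W$ plus a second-order operator applied to $X'(0)W$. By (4.5), $\mathcal K:H^{j+1}\to H^j$ is bounded for all $j\ge0$.

*Step 5: solution of the normal equation.* The norm $\|W\|_j$ is equivalent to $\|(1+\mathcal L)^{j/2}W\|_0$. For $k\le1$, the spectral theorem gives
$$\|(1+k\mathcal L)^{-1}\|_{H^j\to H^{j+i}}\le Ck^{-i/2},\qquad i=0,1,2 .$$
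Thus $k\mathcal K(1+k\mathcal L)^{-1}$ has norm $O(\sqrt k)$ on $H^s$ and on $H^{s+2}$. For small $k$, a Neumann series shows that $\mathcal R=(1+k\mathcal L+k\mathcal K)^{-1}$ exists and satisfies
$$\|\mathcal R\|_{H^s\to H^{s+2}}\le C/k,\qquad\|\mathcal R\|_{H^{s+2}\to H^{s+2}}\le C.$$

Equation (4.8) is the fixed point equation of
$$\Xi(W)=-k\mathcal R\big(\mathcal G(W,\sigma,\theta)-(\mathcal L+\mathcal K)W\big).$$
The second bound on $\mathcal R$ gives $\|\Xi(0)\|_{s+2}\le C_1k$. By the first, $\Xi$ has Lipschitz constant at most $C(\sigma+k)$ on the ball of radius $2C_1k$ in $H^{s+2}$. Since $\sigma\le C\sqrt k$, it is a contraction of this ball when $k_0$ is small.

We obtain a solution of (2.3) with $\|F-F_0\|_{C^4}\le Ck$. By (4.4), $v=\sigma\xi+O(k)$ in (4.3). Therefore
$$q_F=k\big(q_\theta+O(\sqrt k)\big),\qquad P_F=\alpha+O(\sqrt k).\tag{4.10}$$
In particular, $q_F$ is positive definite. The system (2.3) is smooth in the 2-jet of $F$, and its linearization has principal part given by $q_F$. Elliptic regularity shows that $F$ is smooth.

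*Step 6: minimality.* If $m=1$, Theorem 3.4 applies. If $m=2$, then $R_F(v)\ge(JP_F-Ck)|v|^2$, which is positive definite by (4.10). So Theorem 3.1(i) applies.

Let $m\ge3$. Write a smooth variation as $V=dF(Y)+W$, where $W$ is now normal to $F$, and let $\phi_t$ be the flow of $Y$. With $h_t=h_{F+tW}$ and $g_t=(\phi_t)_*g$, we have
$$E[(F+tW)\circ\phi_t]=E[F+tW]+k\big(E_h[F\circ\phi_t]-E_h[F]\big)+k\big(D(h_t-h,g_t)-D(h_t-h,g)\big).$$
Here $h_t-h=-2tB_W+O(t^2)$ and $g_t-g=-tL_Yg+O(t^2)$. Since $F$ is critical, differentiating twice gives
$$\delta^2E(V)\ge\delta^2E(W)+k\mathcal J_F(Y)-Ck\|W\|_0\|Y\|_1 .$$

Strict stability and ellipticity make $\mathcal J_{F_0}$ coercive on $H^1$. The coefficients of $\mathcal J_F$ are uniformly close to those of $\mathcal J_{F_0}$, so $\mathcal J_F(Y)\ge c\|Y\|_1^2$. By (2.4), (4.9), and (4.10),
$$\delta^2E(W)\ge ck\|\nabla^\perp W\|_0^2+c\|W\|_0^2.$$
For small $k$ the mixed term is absorbed, and $\delta^2E(V)\ge ck\|V\|_1^2$. This extends to all $V\in H^1$ by density. Lemma 2.1 now shows that $F$ is a $C^2$ local minimum. ∎

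## 5. Conclusions

Theorem 3.1 supplies the criterion for surfaces requested in [13]. Theorems 3.4 and 3.5 show that the $C^2$ topology is much stronger than necessary for curves, while in higher dimension it cannot be weakened to any $W^{2,r}$ with $r<\infty$. Theorem 4.1 answers the existence question of [13] for curves and oriented surfaces under the small-noise model of Section 4.

We have not characterized the densities outside this model that admit regular local minima, nor treated the transition $k/\sigma^2\to k_*$. For surfaces of positive genus our criterion is only shown to be sufficient. It would be useful to know how far it is from necessary.
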